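# One leader suffices to steer a large, slowly moving group of sampled-data unicycle robots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ unicycle robots that start at random in the unit square and, every $\tau$ time units, average their speed and orientation with the robots within distance $r$. A further $\rho$ robots, the leaders, also give a fixed weight $\vartheta\in(0,1)$ to a broadcast reference signal. For fixed $r$, $\tau$ and speed scale $v$, the known tracking theorems for this system need $\rho$ proportional to $n$. We prove that one leader is enough for large $n$, provided that $r$ and $v\tau\log(1/r)/r^5$ are small. No control law is changed and no position is measured: it suffices to add a small modulation, computed in advance, to the desired profile. The group then tracks any profile that starts at its mean state, has bounded variation and speeds in a fixed range, and changes by at most a small multiple of $\rho/n$ per step. The smallness thresholds depend on $\vartheta$, the accuracy and the variation. For $\rho$ up to a small multiple of $nv\tau$, we also show that reaching the speed $v$ and a given orientation takes $\Theta(nv\tau/\rho)$ switches of the signal. The lower bound covers all signals, including state feedback, whose speeds lie in a fixed range and whose orientations stay within a right angle of that of the group.

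## 1 Introduction

A basic task in cooperative control is to guide a large group through a few of its members. In the nearest-neighbor model of Vicsek et al. (1995), linearized as in Jadbabaie, Lin, & Morse (2003), one leader is enough if the neighbor graphs remain jointly connected. These graphs are generated by the motion, so their connectivity has to be proved. For leaderless groups with random initial states this was done by Tang & Guo (2007), Liu & Guo (2009) and Chen, Liu, & Guo (2014).

With leaders there is a further difficulty. A leader influences the group only by moving differently from it, and so it tends to cross the group and leave; see the simulations of Geiß, Kroy, & Holubec (2022). It is therefore natural to ask how many leaders are needed. In a model that includes attraction, Couzin et al. (2005) observed that the required proportion decreases as the group grows. For pure alignment, Liu, Han, & Hu (2011) proved that a certain proportion is sufficient.

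The closest work to ours is that of Liu, Wang, Wang, Dong, & Hu (2016), who introduced the sampled-data unicycle system considered here. For fixed parameters, their sufficient proportion of leaders has order $v\tau(1+\Lambda)/r$, where $\Lambda$ is the total variation of the desired orientation. In all of their regimes the number of leaders tends to infinity, and changes of the reference signal increase the bound.

A single agent is known to be enough if it has additional abilities. The shill of Han, Li, & Guo (2006) observes all agents and jumps at each step to the worst aligned one. Those authors asked what can be done if it cannot jump, or sees only locally. Han & Wang (2013) bounded the speed of the shill, but still used online feedback from the group.

This paper keeps the laws of Liu et al. (2016) for both followers and leaders, and designs only the reference signal. Throughout, $0<\vartheta<1$, and we assume that
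$$(\log n/n)^{1/6}\ll r\le c_0,\qquad (1+\Lambda)v\tau\le c_0r^5/\log(1/r),\qquad 1\le\rho\le c_0nv\tau$$
for a small constant $c_0$. These conditions allow $r$, $v$ and $\tau$ to be fixed while $n\to\infty$. Our contributions are as follows.

(i) Any such number of leaders, in particular one, can make the followers track a slowly varying profile of variation $\Lambda$ to a prescribed accuracy. All robots converge to the limit of the profile. The signal is deterministic and stays within the prescribed accuracy of the profile (Theorem 1).

(ii) Switches of the signal replace leaders, and the rate of exchange is determined up to constants. For a maneuver of size $\Lambda$, not too small, the product of the number of leaders and the number of switches must have order at least $nv\tau\Lambda$. The maneuver also takes at least order $n\Lambda/\rho$ steps. These bounds hold for the *moderate* signals of Section 3, even under state feedback (Theorem 2), and our construction matches both orders.

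(iii) We construct a *recall*, a finite piece of signal that returns leaders from unknown positions near the center of the group to the center, with almost no net effect on the followers (Lemma 4). It exploits the fact that a leader responds more weakly to the signal inside the group than outside it, together with the nonlinearity of the unicycle kinematics.

The recall deliberately disconnects the leaders from the group many times. Repeated passes through a swarm appear in models of honeybee scouts (Janson, Middendorf, & Beekman, 2005). Reducing uncertainty in position by a fixed sequence of motions is the idea of sensorless manipulation (Erdmann & Mason, 1988), and obtaining a mean effect from a zero-mean input is that of vibrational control (Meerkov, 1980). The inductive control of the followers' graph follows Tang & Guo (2007) and Liu et al. (2016).

Section 2 formulates the problem and proves the tracking theorem. Section 3 proves the lower bounds, and Section 4 concludes. The estimates for the followers are proved in two appendices.

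**Notations.** We write $|\cdot|$ for the Euclidean norm, $1_A$ for the indicator of $A$, and $\Delta x(k)=x(k+1)-x(k)$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\vartheta$, and may change from line to line.

## 2 Tracking with few leaders

### 2.1 Problem Formulation

Let $V_1$ be a set of $n$ followers and $V_2$ a set of $\rho$ leaders. Robot $i$ has position $X_i\in\mathbb R^2$, speed $v_i$ and orientation $\theta_i\in\mathbb R$. We call $s_i=(v_i/v,\theta_i)$ its *state*, so that
$$\dot X_i=v\Psi(s_i),\qquad \Psi(s)=s^1(\cos s^2,\sin s^2)\quad\text{for }s=(s^1,s^2).\tag{1}$$

At the sampling instant $k\tau$, robot $i$ has the neighbor set
$$\mathcal N_i(k)=\{j:|X_j(k\tau)-X_i(k\tau)|<r\}.$$
This set contains $i$, and its cardinality is denoted by $d_i(k)$. Acceleration and rotational speed are constant between sampling instants, so $s_i$ is affine there. Under the laws of Liu et al. (2016), the sampled states satisfy
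$$s_i(k+1)=\frac1{d_i(k)}\sum_{j\in\mathcal N_i(k)}s_j(k),\qquad i\in V_1,\tag{2}$$
$$s_\ell(k+1)=\vartheta\,\bar s(k)+\frac{1-\vartheta}{d_\ell(k)}\sum_{j\in\mathcal N_\ell(k)}s_j(k),\qquad \ell\in V_2.\tag{3}$$
Here $\vartheta\in(0,1)$ is fixed, and the *signal* $\bar s(k)\in[1/8,3]\times\mathbb R$ is common to all leaders. A *piece* of the signal is a maximal time interval on which it is constant.

**Assumption 1.** The initial positions, speeds and orientations of the followers are mutually independent, and uniformly distributed in $Q=[-1/2,1/2]^2$, $[0,v]$ and $[-\pi,\pi)$, respectively. Those of the leaders are arbitrary elements of the same sets.

All states then remain in the strip $[0,3]\times\mathbb R$, on which $\Psi$ and its derivatives are bounded. Put
$$h=v\tau,\qquad \alpha=\rho/n,\qquad \gamma=\alpha/h,\qquad s_*=(1/2,0).$$
The parameters $r,v,\tau,\rho$ and a number $\Lambda\ge0$ may depend on $n$. For a small constant $c_0$, we require
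$$\frac{nr^6}{\log n}\to\infty,\qquad r\le c_0,\qquad 1\le\rho\le c_0nh,\qquad (1+\Lambda)h\le\frac{c_0r^5}{\log(1/r)}.\tag{4}$$
The desired behavior is a deterministic *profile* $\sigma(k)\in[1/4,2]\times\mathbb R$ with
$$\sigma(0)=s_*,\qquad |\Delta\sigma(k)|\le c_0\alpha,\qquad \sum_{k\ge0}|\Delta\sigma(k)|\le\Lambda.\tag{5}$$
Our aim is to find a signal, independent of the initial data, under which the followers stay close to $\sigma(k)$ and all robots converge to $\sigma(\infty)$.

### 2.2 Motion relative to the group

Let $d_i^0$ be the number of followers in $\mathcal N_i(0)$. For $i,j\in V_1$, put
$$P_{ij}=\frac{1_{\mathcal N_i(0)}(j)}{d_i^0},\qquad \nu_i=\frac{d_i^0}{\sum_{j\in V_1}d_j^0}.$$
The *mean state*, and the positions in the frame that moves with it, are
$$m(k)=\sum_{i\in V_1}\nu_is_i(k),\qquad z_i(k)=X_i(k\tau)-h\sum_{j<k}\Psi(m(j)).$$
Every robot moves by at most $6h$ per step in this frame.

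Write $y_i=s_i-m$ for followers and $e_\ell=s_\ell-m$ for leaders. The norms $\|\cdot\|_p$ of functions on $V_1$ are taken with respect to $\nu$. Define
$$\omega(k)=\|y(k)\|_\infty+\|y(k+1)\|_\infty+|\Delta m(k)|,$$
$$F(k)=\frac1n\sum_{\ell\in V_2:\,|z_\ell(k)|\le1}|e_\ell(k)|,\qquad \phi_\ell(k)=n\sum_{i\in\mathcal N_\ell(k)\cap V_1}\frac{\nu_i}{d_i(k)}.$$
Thus $F$ measures how strongly the leaders act on the group, and $\phi_\ell$ is the weight with which leader $\ell$ acts on the mean.

Fix a small constant $\eta>0$, and divide $Q$ into $M^2$ equal squares, where $M=\lceil1/(\eta r^3)\rceil$. Let $\mathcal G_n$ be the event that

- each square initially contains between $(1-\eta)n/M^2$ and $(1+\eta)n/M^2$ followers, and
- $|\sum_jP_{ij}s_j(0)-s_*|\le\eta$ for all $i\in V_1$.

Under (4), $\mathcal G_n$ holds almost surely for large $n$ (Appendix A). We work on this event from now on. Since $\nu P=\nu$, it gives $|m(0)-s_*|\le\eta$.

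The first lemma says that the followers move almost as a rigid square. It is proved in Appendix B.

**Lemma 1.** *Let $\eta$ be small enough, $r\le\eta$ and $\gamma\le1$. For an arbitrary signal, let $K\le\infty$ satisfy*
$$h\Big(1+\sum_{k<K}F(k)\Big)\le\frac{\eta^2r^5}{\log(1/r)}.\tag{6}$$
*Then the following hold up to time $K$.*

*(a) Every follower has $|z_i(k)-z_i(0)|\le\eta r^3$ and $\rho/d_i(k)\le\eta$. Moreover, $h\sum_{k<K}\omega(k)\le\eta$.*

*(b) We have $0\le\phi_\ell(k)\le2$. Suppose that $\operatorname{dist}(z_\ell(k),\partial Q)\ge2r$. If $z_\ell(k)\notin Q$, then $\ell$ has no follower neighbor. If $z_\ell(k)\in Q$, then $|\phi_\ell(k)-1|\le C\eta$ and $\rho/d_\ell(k)\le\eta$.*

*(c) There are numbers $R(k)\ge0$, with $R(0)\le C\eta$ and $h\sum_{k\le K}R(k)\le\eta$, such that for $k<K$*
$$\Big|\Delta m(k)-\frac1n\sum_{\ell\in V_2}\phi_\ell(k)e_\ell(k)\Big|\le-\Delta R(k)+C\eta F(k).$$
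*In particular, $|\Delta m(k)|\le-\Delta R(k)+3F(k)$.*

*(d) For $k\ge1$, we have $\|y(k)\|_\infty\le C\eta+Cr^{-4}\max_{j<k}F(j)$.*

We turn to the leaders. Put $u(k)=\bar s(k)-m(k)$, and define gains $\lambda_\ell(k)\in[\vartheta,1]$ by
$$\lambda_\ell(0)=1,\qquad\lambda_\ell(k+1)=\vartheta+\frac{1-\vartheta}{d_\ell(k)}\sum_{j\in\mathcal N_\ell(k)\cap V_2}\lambda_j(k).$$
Extend them linearly between integers. Let
$$\zeta(k)=\max_{\ell\in V_2}|e_\ell(k)-\lambda_\ell(k)u(k)|,$$
so that $F\le\alpha(|u|+\zeta)$. Finally, let $\lambda_Q(z)$ equal $\vartheta$ on $Q$ and $1$ outside $Q$.

**Lemma 2.** *In the setting of Lemma 1, for $k<K$,*
$$\zeta(k+1)\le(1-\vartheta)\zeta(k)+2\omega(k)+|\Delta\bar s(k)|,\tag{7}$$
$$\Delta z_\ell(k)=h\int_k^{k+1}\big[\Psi\big(m(k)+\lambda_\ell(t)u(k)\big)-\Psi(m(k))\big]dt+O\big(h\zeta(k)+h\omega(k)\big).\tag{8}$$
*If $1\le k\le K$ and $\operatorname{dist}(z_\ell(k),\partial Q)\ge2r(j+1)$ for an integer $j\ge1$, then*
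$$|\lambda_\ell(k)-\lambda_Q(z_\ell(k))|\le\eta+(1-\vartheta)^j.\tag{9}$$

**Proof.** Subtracting $m(k)$ from (3) gives
$$|s_\ell(k+1)-m(k)-\lambda_\ell(k+1)u(k)|\le(1-\vartheta)\zeta(k)+\|y(k)\|_\infty.$$
This implies (7). Together with (1), it implies (8).

For (9), note that $6h\le r$. If $z_\ell(k)\in Q$, Lemma 1(b) at time $k-1$ gives $\lambda_\ell(k)\le\vartheta+\eta$.

Outside $Q$, we prove by induction on $j\ge0$ that $\operatorname{dist}(z_\ell(k),Q)\ge2r(j+1)$ implies $1-\lambda_\ell(k)\le(1-\vartheta)^j$. This is trivial if $j=0$ or $k=0$. Otherwise, all neighbors of $\ell$ at time $k-1$ are leaders at distance at least $2rj$ from $Q$. The recursion for $\lambda_\ell$ then gives the claim. $\square$

### 2.3 Recalling the leaders

Fix a *base state* $s\in[1/4,2]\times\mathbb R$. Put $g(u)=\Psi(s+u)-\Psi(s)$ and $J=D\Psi(s)$, so that $\|J^{-1}\|\le4$. Suppose that the mean state is near $s$, and that the signal deviates from it by $w(t)$, where one step lasts time $h$. Lemmas 1 and 2 lead to the limiting system
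$$\dot z=g\big(\lambda_Q(z)w\big),\qquad \dot I=\vartheta1_Q(z)w,\qquad I(0)=0.\tag{10}$$
Here $z$ is the position of a leader. Its *impulse* $I$ changes the mean state by $I/(nh)$.

We need approximate solutions of (10). Let $w$ be a step function on $[0,T_w]$. A *$\delta$-trajectory* of $w$ is a continuous pair $(z,I)$ for which there are measurable functions $\lambda(t)\in[\vartheta,1]$ and $\phi(t)\in[0,2]$ with the following properties. For all $t$,
$$\Big|z(t)-z(0)-\int_0^tg(\lambda w)\Big|\le\delta,\qquad\Big|I(t)-\int_0^t\phi\lambda w\Big|\le\delta.$$
Whenever $t>\delta$ and $\operatorname{dist}(z(t),\partial Q)>\delta$,
$$|\lambda(t)-\lambda_Q(z(t))|+|\phi(t)-1_Q(z(t))|\le\delta.$$

Call a vector *oblique* if neither of its Cartesian coordinates vanishes. A *word* is a step function with finitely many steps such that $g(\lambda u)$ is oblique for each of its values $u$ and every $\lambda\in[\vartheta,1]$.

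For a fixed word, consider $\delta_j$-trajectories with $\delta_j\to0$ and bounded starting points. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. During each step of the word, both coordinates of the limit $z$ are strictly monotone, so $z$ meets $\partial Q$ only finitely often. Dominated convergence now shows that the limit solves (10) almost everywhere. We refer to this as the *limit argument*.

A continuous map $z\mapsto(\Phi(z),\Gamma(z))$ on a compact set $Z$ is *realizable* if, for every $\beta>0$, there are a word with $|w|\le\beta$ and a $\delta>0$ with the following property. Every $\delta$-trajectory that starts within $\delta$ of a point $z_0\in Z$ satisfies
$$|z(T_w)-\Phi(z_0)|\le\beta,\qquad |JI(T_w)-\Gamma(z_0)|\le\beta.$$
We call $\Gamma$ the impulse of the map. By the limit argument, it is enough to check this for exact solutions of (10) that start in $Z$.

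Uniform limits of realizable maps are realizable. So is the composition $(\Phi_2\circ\Phi_1,\ \Gamma_1+\Gamma_2\circ\Phi_1)$, if the first map is realizable on $Z$ and the second on $\Phi_1(Z)$. Indeed, choose the second word and its $\delta$ first, and then choose the first word with accuracy $\min\{\beta,\delta\}$.

For $d\ne0$ we define two maps.

- $A_d$ is the time-one map of $\dot z=\lambda_Q(z)d$. Its impulse is $\int_0^11_Q(z)\dot z\,dt$, the displacement made inside $Q$.
- $B_d$ is the time-one map of $\dot z=\lambda_Q(z)^2d$. Its impulse is zero.

Both equations reduce to scalar equations with positive speed along a line, so their solutions are unique. A set $Z$ is *clear* for $d$ if none of the lines $z+\mathbb Rd$, $z\in Z$, contains a side of $Q$. This is automatic for oblique $d$. The vector $d$ is *backward* if $d\cdot\Psi(s)\le0$.

**Lemma 3.** *The map $A_d$ is realizable on every compact set that is clear for $d$. The same holds for $B_d$ if $d$ is backward.*

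**Proof.** In this proof, constants may depend on $s$ and $d$. A line that contains no side meets $\partial Q$ at most twice. The limit argument and uniqueness therefore show that $A_d$ and $B_d$, with their impulses, are jointly continuous in $(z,d)$ at clear pairs. So it suffices to treat a dense set of the admissible $d$, and we take $d$ oblique.

For $A_d$, apply $w=J^{-1}d/N$ for time $N$. This is a word for large $N$. After rescaling time to $[0,1]$, (10) becomes
$$\dot z=\lambda_Q(z)d+O(1/N),\qquad J\dot I=\vartheta1_Q(z)d.$$
The limit argument gives uniform convergence to $A_d$ as $N\to\infty$.

For $B_d$, use components parallel and perpendicular to $\Psi(s)$. Taylor expansion gives
$$g(J^{-1}x)=x+q(x)+O(|x|^3),\qquad q(x_\parallel,x_\perp)=\frac1{s^1}\Big(-\frac{x_\perp^2}2,\ x_\parallel x_\perp\Big).$$
The map $q$ is a local diffeomorphism from $\{x_\perp\ne0\}$ onto the open backward half-plane. On this set,
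$$\det(x,q(x))=x_\perp\big(x_\parallel^2+x_\perp^2/2\big)/s^1\ne0.$$
By density, we may assume that $d=q(x)$, where $x$ and $d$ are oblique and linearly independent.

For large even $N$, use the word with $N^2$ steps of unit duration and alternating values $\pm J^{-1}x/N$. After rescaling time to $[0,1]$,
$$\dot z=N\varsigma\lambda_Q(z)x+\lambda_Q(z)^2d+O(1/N),\qquad J\dot I=N\varsigma\vartheta1_Q(z)x,\tag{11}$$
where $\varsigma(t)=\pm1$ is a square wave with period $2/N^2$ and mean zero.

We first show that these solutions have Lipschitz limits. Write $z=\xi x+\xi'd$, and set
$$H(z)=\int_0^\xi\frac{dt}{\lambda_Q(tx+\xi'd)}.$$
Since $x$ is oblique, the ends of the chords of $Q$ parallel to $x$ are Lipschitz functions of $\xi'$, and the two extreme chords are points. Hence $z\mapsto(H,\xi')$ is bi-Lipschitz. Along (11), almost everywhere,
$$\dot H=N\varsigma+O(1),\qquad\dot\xi'=\lambda_Q^2+O(1/N),\qquad\frac d{dt}\Big(z+\frac{1-\vartheta}\vartheta JI\Big)=N\varsigma x+O(1).$$
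Thus $(z,I)$ changes by $O(N^{-2})$ over a full period, and by $O(1/N)$ within a period. Any sequence of solutions with $N\to\infty$ and bounded starting points therefore has a subsequence that converges uniformly to a Lipschitz pair $(z,I)$. By (11), the limit satisfies $\dot z=\lambda_Q(z)^2d$ and $\dot I=0$ while $z\notin\partial Q$.

It remains to show that the limit spends zero time on $\partial Q$. Its coordinate $\xi'$ is strictly increasing, so it visits each corner at most once. Near any other boundary point, let $\mathbf n$ be the outward normal, and let $H_1(z)$ be the signed distance to that side divided by $\lambda_Q(z)$. Along (11),
$$\dot H_1=N\varsigma\,x\cdot\mathbf n+\lambda_Q\,d\cdot\mathbf n+O(1/N).$$
The first term has integral $O(1/N)$ on every interval, and $d\cdot\mathbf n\ne0$. So $H_1$ is locally strictly monotone along the limit, and such visits are isolated. The limit is therefore the trajectory that defines $B_d$, and its impulse is zero. $\square$

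The ratio of the inside speed to the outside speed is $\vartheta$ for $A_d$ and $\vartheta^2$ for $B_d$. This difference lets us erase the unknown position of a leader. We must also do so without taking back the impulse that the leader has already delivered. Put $b_0=\vartheta^2/4$.

**Lemma 4.** *For every $\beta>0$ there are $T\ge1$ and $\delta>0$, depending only on $\vartheta$ and $\beta$, for which the following step functions exist. Each has duration at most $T$, at most $T$ steps, and values of norm at most $\beta$.*

*(a) For every base state, a* recall*: its $\delta$-trajectories with $|z(0)|\le b_0$ end with $|z|\le\beta$ and $|I|\le\beta$.*

*(b) For the base state $s_*$, a* gathering*: its $\delta$-trajectories with $z(0)\in Q$ end with $|z|\le\beta$.*

**Proof.** (a) We show that the map $z\mapsto(0,0)$ is realizable on $\{|z|\le b_0\}$.

Describe a point by its offset from a center, which is either the origin or one of the outer centers $(\pm1,0)$, $(0,\pm1)$. All offsets below have norm at most $1/4$. We can pass between outer centers by maps $A_d$, along a polygon with oblique sides that stays at distance at least $1/2$ from $Q$. This keeps the offset and gives no impulse.

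An *exit* along a coordinate axis takes the origin to an outer center on that axis, and an *entry* does the reverse. Both can be made with $A$ through either of the two sides. Both can be made with $B$ through a suitable side, because one of the two directions of the axis is backward. If $x$ is the offset along the axis, their effects are as follows. The other component of the offset is unchanged.

| Operation | New offset | Impulse along the axis |
|---|---|---|
| exit by $A$ | $x/\vartheta$ | $-x\pm1/2$ |
| entry by $A$ | $\vartheta x$ | $\vartheta x\pm1/2$ |
| exit by $B$ | $x/\vartheta^2$ | $0$ |
| entry by $B$ | $\vartheta^2x$ | $0$ |

The sign is determined by the side that is used. In each sequence below, the number of $A$-operations along each axis is even, and we choose the sides so that the terms $\pm1/2$ cancel.

First, perform the pair "exit by $A$, entry by $B$" twice along each axis. This realizes the contraction
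$$z\mapsto\big(\vartheta^2z,\ -(1+\vartheta)z\big).\tag{12}$$

Second, perform the following six operations, where subscripts denote axes:
$$\text{exit }B_1,\quad\text{entry }B_2,\quad\text{exit }A_2,\quad\text{entry }A_1,\quad\text{exit }A_2,\quad\text{entry }A_1.$$
The first component of the offset $(x_1,x_2)$ takes the successive values $x_1/\vartheta^2$, $x_1/\vartheta$, $x_1$. The second takes the values $\vartheta^2x_2$, $\vartheta x_2$, $x_2$. So the position is restored, and the impulse is
$$\big((1+1/\vartheta)x_1,\ -(\vartheta+\vartheta^2)x_2\big).$$
Follow this by the same sequence with the axes exchanged. Together they realize
$$z\mapsto(z,\ \kappa_0z),\qquad\kappa_0=(1+\vartheta)(1/\vartheta-\vartheta)>0.\tag{13}$$

Now apply (12) $N$ times and then (13) $N'$ times. The final position is $\vartheta^{2N}z$, and the impulse is
$$\Big(N'\kappa_0\vartheta^{2N}-\frac{1-\vartheta^{2N}}{1-\vartheta}\Big)z.$$
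Choose the integer $N'\ge0$ so that the bracket has modulus at most $\kappa_0\vartheta^{2N}$. Letting $N\to\infty$ shows that $z\mapsto(0,0)$ is realizable.

A $\delta$-trajectory of $w$ at a base state $s'$ is a $(\delta+CT_w|s-s'|)$-trajectory at $s$. Hence a recall for $s$ also serves in a neighborhood of $s$, with half the tolerance. The base states form a compact set modulo $2\pi$. A finite cover therefore gives uniform $T$ and $\delta$.

(b) At $s_*$, the vector $-d$ is backward for each of $d=(1,1)$, $(1,-1)$ and $(0,1)$. For $z\in Q$, let $z+\xi d$, with $\xi\in[0,1]$, be the forward end of the chord through $z$. The map $B_{-d/\vartheta}\circ A_{d/\vartheta}$ keeps $z$ on this chord, replaces $\xi$ by $\vartheta\xi$, and has impulse $\xi d$. Its iterates and their impulses converge uniformly. So the projection to the forward end is realizable on any compact union of chords that is clear for $d$.

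Project $Q$ along $(1,1)$, and then along $(1,-1)$. The image is the right side of $Q$. The maps $A_{(1,1)}$ and $A_{(-3/2,1/2)}$ translate this side to $\{0\}\times[1,2]$. The map $A_{(0,-1-1/(2\vartheta))}$ carries that segment to $\{0\}\times[-\vartheta/2,\vartheta/2]$. Projection along $(0,1)$ collapses it to the point $(0,1/2)$, and $A_{(0,-1/(2\vartheta))}$ takes this point to the origin. $\square$

### 2.4 Main Results

**Theorem 1.** *Let $\vartheta\in(0,1)$ and $\varepsilon\in(0,1/8)$. For every sufficiently small $c_0>0$, depending only on $\vartheta$ and $\varepsilon$, there is a constant $C_0=C_0(\vartheta,\varepsilon,c_0)$ with the following property. Suppose that Assumption 1, (4) and (5) hold. Then there is a deterministic signal with at most*
$$C_0(1+\Lambda)\,nv\tau/\rho$$
*pieces and with $|\bar s(k)-\sigma(k)|\le\varepsilon$ for all $k$, such that almost surely for large $n$,*
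$$|s_i(k)-\sigma(k)|\le\varepsilon\qquad(i\in V_1,\ k\ge1),$$
$$\lim_{k\to\infty}s_i(k)=\sigma(\infty)\qquad(i\in V_1\cup V_2).$$

**Proof.** Put $\kappa=\vartheta/2$. We choose constants in the following order.

1. Take $b\in(0,b_0/8)$ small in terms of $\vartheta$.
2. Put $\beta=\min\{\varepsilon/2,\kappa b/8\}$, and take $T$ and $\delta$ from Lemma 4.
3. Take $U_0>0$ small compared with $\varepsilon$ and $\delta/T$.
4. Take $\eta$, and then $c_0$, small in terms of all earlier constants.

Note that $\gamma\le c_0$ by (4).

*Step 1: the signal.* We first replace the profile by a step function. Put $L(k)=\sum_{j<k}|\Delta\sigma(j)|$. The level sets of $\lfloor L(k)/(c_0\gamma)\rfloor$ form at most $1+\Lambda/(c_0\gamma)$ intervals. On each finite one, let $\hat\sigma$ equal the first value of $\sigma$ there. On the last one, let $\hat\sigma=\sigma(\infty)$. Then $|\hat\sigma-\sigma|\le c_0\gamma$, the variation of $\hat\sigma$ is at most $\Lambda$, and
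$$\sum_{j=k}^{k'-1}|\Delta\hat\sigma(j)|\le c_0\alpha(k'-k)+2c_0\gamma.\tag{14}$$

To *play* a step function $w$ at time $K$ means to set
$$\bar s(K+j)=\hat\sigma(K+j)+w(jh),\qquad0\le j<\lceil T_w/h\rceil.$$
During a *pause* we set $\bar s=\hat\sigma$. The signal begins with the gathering, which ends at a time $K_1$. Then, for $p=1,2,\dots$, it pauses on $[K_p,K_p')$ and plays the recall for the base state $\hat\sigma(K_p')$ on $[K_p',K_{p+1})$.

The pauses are timed by a deterministic sequence $U$, which will bound the tracking error. Set $U(K_1)=U_0$ and
$$U(k+1)=(1-\kappa\alpha)U(k)+|\Delta\hat\sigma(k)|\qquad(K_p\le k<K_p'),$$
$$U(K_{p+1})=U(K_p')+\kappa b\gamma/2.$$
Let $K_p'$ be the first $K$ with $h\sum_{k=K_p}^{K-1}U(k)\ge b$. If there is none, the pause lasts forever.

During a completed pause, the term $-\kappa\alpha U$ removes at least $\kappa b\gamma$. Hence
$$0\le U(K_{p+1})\le U_0+\Lambda-p\kappa b\gamma/2.$$
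So there are at most $C(1+\Lambda)/\gamma$ recalls, and the last pause is infinite. This gives the stated number of pieces. Also, $|\bar s-\sigma|\le\beta+c_0\gamma\le\varepsilon$.

We claim that $U\le2U_0$. If $U\ge U_0$ on a subinterval $[k,k')$ of a pause, then (14) and $c_0\le\kappa U_0/4$ give
$$U(k')-U(k)\le-\tfrac34\kappa\alpha\sum_{j=k}^{k'-1}U(j)+2c_0\gamma.$$
A whole pause of this kind, together with the next increment $\kappa b\gamma/2$, therefore does not increase $U$. Such a subinterval, one increment, or any single step increases $U$ by at most $\gamma$. Counting from the last time at which $U\le U_0$, we obtain $U\le U_0+4\gamma\le2U_0$.

*Step 2: preliminary bounds.* Let $K^*\le\infty$ be the largest $K$ that satisfies (6). Until Step 5, all times are restricted to $[0,K^*]$.

All states lie in the convex hull of the initial states and the values of the signal. This set has diameter at most $C(1+\Lambda)$. Hence $\zeta\le C(1+\Lambda)$ and $F\le C\alpha(1+\Lambda)$. Summing (7) over one pause, recall or gathering, and using Lemma 1(a) and (c), we find
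$$h\sum\big(\zeta(k)+\omega(k)+R(k)\big)\le Ch(1+\Lambda+T)+C\eta\le C\eta.\tag{15}$$

Put $\mu=\hat\sigma-m$ and $W=|\mu|+R$. We prove by induction on $p$ that
$$W(K_p)\le U(K_p),\qquad|z_\ell(K_p)|\le2\beta\quad(\ell\in V_2).\tag{16}$$

*Step 3: a pause.* Assume (16). During the pause, $u=\mu$. As long as all leaders satisfy $|z_\ell|\le b_0$, Lemma 1(b) gives
$$\tfrac34\vartheta\alpha\le\frac1n\sum_\ell\phi_\ell\lambda_\ell\le2\alpha.$$
By Lemma 1(c) and $F\le\alpha(|\mu|+\zeta)$, it follows that
$$W(k+1)\le(1-\kappa\alpha)W(k)+|\Delta\hat\sigma(k)|+3\alpha\big(\zeta(k)+R(k)\big).$$
By (15), the last terms have sum at most $C\eta\gamma$ over the pause. Comparison with the recursion for $U$ gives
$$W(k)\le U(k)+C\eta\gamma,\qquad h\sum W(k)\le b+2hU_0+\frac{Ch\eta\gamma}{\kappa\alpha}\le2b.\tag{17}$$
By (8) and (15), each leader has then moved by at most $C(b+\eta)\le b_0/2$. Since $2\beta\le b_0/2$, induction on $k$ shows that the leaders remain in $\{|z|\le b_0\}$ up to and including time $K_p'$. So (17) holds throughout the pause.

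*Step 4: a recall or the gathering.* Let $K$ be the starting time, and $s$ the base state. For a recall, (17) gives $W(K)\le2U_0+C\eta\gamma$. For the gathering, $W(0)\le C\eta$.

By Lemma 1(c), $\Delta W\le|\Delta\hat\sigma|+3F$. While $W\le3U_0$, we have $|u|\le\beta+3U_0\le1$, and so the accumulated sum of $F$ is at most $CT\gamma$ by (15). Thus $W$ increases by at most $CT\gamma$. By induction, $W\le3U_0$ and $|m-s|\le4U_0$ throughout.

Fix a leader $\ell$, and put $t=h(k-K)$. Let $z(t)$ and $I(t)$ be the linear interpolations of
$$z_\ell(k)\qquad\text{and}\qquad h\sum_{j=K}^{k-1}\phi_\ell(j)e_\ell(j).$$
Take $\lambda(t)=\lambda_\ell(K+t/h)$ and $\phi(t)=\phi_\ell(K+\lfloor t/h\rfloor)$. By (8) and (15), the two integral errors in the definition of a $\delta$-trajectory are at most $C(TU_0+Th+\eta)\le\delta$. The term $Th$ accounts for the sampling of $w$. The conditions on $\lambda$ and $\phi$ follow from (9) and Lemma 1(b), because $r\le c_0$.

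Hence $(z,I)$ is a $\delta$-trajectory, and Lemma 4 applies. Allowing for the last fraction of a step, every leader ends with $|z_\ell|\le2\beta$. After a recall it also has $|I|\le2\beta$.

After the gathering, $W(K_1)\le C\eta+CT\gamma\le U_0$. This proves (16) for $p=1$.

For a recall, sum the first inequality of Lemma 1(c) over $[K_p',K_{p+1})$. The leaders' impulses change the mean by at most $2\beta\rho/(nh)=2\beta\gamma$. With (14) and (17), this gives
$$W(K_{p+1})\le U(K_p')+(2\beta+CT\eta+CTc_0)\gamma\le U(K_{p+1}),$$
since $2\beta\le\kappa b/4$. This proves (16) for $p+1$.

*Step 5: conclusion.* Each pause, recall or gathering contributes at most $CT\gamma$ to $\sum F$, and there are at most $C(1+\Lambda)/\gamma$ of them. Hence $\sum_{k<K^*}F(k)\le CT(1+\Lambda)$. If $K^*$ were finite, then $F(K^*)\le C(1+\Lambda)$ and (4) would give (6) for $K^*+1$. Therefore $K^*=\infty$.

By Lemma 1(d) and (4), we have $\|y(k)\|_\infty\le C\eta$ for $k\ge1$. So every follower satisfies
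$$|s_i(k)-\sigma(k)|\le C\eta+3U_0+c_0\gamma\le\varepsilon.$$
In the last pause, $|\mu|$, $\zeta$ and $\omega$ are summable by (15) and (17). Thus $\mu$, $y$ and all $e_\ell$ tend to zero, and every state converges to $\sigma(\infty)$. $\square$

**Remark 1.** Consider the task of Liu et al. (2016), in which the group must pass through orientations $\bar\theta_0,\bar\theta_1,\dots$ at speed $v$. Let $\sigma$ run slowly along the polygon with vertices $s_*,(1,\bar\theta_0),(1,\bar\theta_1),\dots$, and put
$$\Lambda=\tfrac12+|\bar\theta_0|+\sum_l|\bar\theta_{l+1}-\bar\theta_l|.$$
If (4) holds with $\rho=1$, then one leader brings all followers within $\varepsilon$ of each orientation in turn, and all speeds converge to $v$.

**Remark 2.** For bounded $\Lambda$, and apart from the value of the constant, the radius and speed conditions in (4) follow from those of the leaderless synchronization theorem of Liu et al. (2016). Their theorems with many leaders allow smaller radii and larger values of $v\tau$.

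## 3 The number of switches needed

### 3.1 Problem Formulation

Theorem 1 uses many switches when there are few leaders. We now show that this is necessary, even for a controller that knows the whole state.

A signal is *moderate* on $[0,K)$, along a given run, if the orientations of $\bar s(k)$ and $m(k)$ differ by at most $\pi/2$ for all $k<K$. As before, its speed component lies in $[1/8,3]$. The signal of Theorem 1 is moderate, since its proof gives $|u|\le1$.

We measure a maneuver by the variation of $m$. Since $m$ is a fixed convex combination of the followers' states, it is close to a given state whenever all followers are.

### 3.2 Main Results

**Theorem 2.** *Let $\vartheta\in(0,1)$ and $\varepsilon\in(0,1/8)$, and let $c_0$ be small enough in terms of them. Suppose that Assumption 1 and (4) hold with $\Lambda\ge\varepsilon$. Then, almost surely for large $n$, the following holds for every finite $K$ and every signal, which may depend on the initial data. If the signal is moderate on $[0,K)$, has $S$ pieces there, and $\sum_{k<K}|\Delta m(k)|\ge\Lambda$, then*
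$$\rho S\ge c\,nv\tau\Lambda\qquad\text{and}\qquad\rho K\ge c\,n\Lambda.$$

**Proof.** Choose $\eta$ small in terms of $\vartheta$ and $\varepsilon$, and then choose $c_0$.

If $\sum_{k<K}F(k)<\Lambda/6$, then (6) holds, and Lemma 1(c) bounds the variation of $m$ by $\Lambda/2+C\eta<\Lambda$. We may therefore shorten $K$ to the first time at which
$$\sum_{k<K}F(k)\ge\Lambda/6.\tag{18}$$
Up to time $K-1$, the mean has moved by less than $\Lambda$, and $|u|\le C$ because the signal is moderate. The convex hull bound used above gives $F(K-1)\le C\alpha(1+\Lambda)$. So (6) holds for $K$.

At a switch we have $|\Delta\bar s|\le C+\omega$. Thus (7) gives
$$\sum_{k<K}\zeta(k)\le CS+C\sum_{k<K}\omega(k)\le CS+C\eta/h.\tag{19}$$
Since $S\le K$, it follows that $\sum_{k<K}F\le C\alpha K+C\eta$. With (18), this proves the bound on $K$.

For the bound on $S$, it remains to prove that $\sum_{k<K}F\le C\gamma S$. We do this by showing that, within one piece, each leader can travel only a bounded distance near the group.

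Fix a piece, with value $\bar s$, and a small constant $\iota>0$ depending only on $\vartheta$. Let $k_0$ be the first time in the piece at which $\|y\|_\infty+\zeta<\iota|u|$. Before $k_0$, or throughout the piece if there is no such time,
$$|e_\ell|\le|u|+\zeta\le C(\omega+\zeta).\tag{20}$$

*The direction of $u$ after $k_0$.* Put $u_0=u(k_0)\ne0$. Within the piece, the vectors $x_i=\bar s-s_i$ satisfy $x(k+1)=\mathsf A(k)x(k)$ for nonnegative matrices $\mathsf A(k)$. The rows of followers sum to $1$, and those of leaders sum to $1-\vartheta$.

Let $\chi$ and $\psi$ solve the same recursion with $\chi(k_0)=1$ and $\psi(k_0)=1_{V_2}$. At time $k_0$ we have $|y_i|\le\iota|u_0|$ and $|e_\ell|\le2|u_0|$. Hence
$$|x_i(k)-\chi_i(k)u_0|\le\big(\iota\chi_i(k)+2\psi_i(k)\big)|u_0|.$$
By Lemma 1(a), we have $\mathsf A(k)1_{V_2}\le\eta1_{V_1}+(1-\vartheta)1_{V_2}$, and $\chi_i(k_0+j)\ge(1-\eta)^j$ for followers. Induction on $j$ gives
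$$\psi(k_0+j)\le\Big(\eta\sum_{l<j}\frac{(1-\vartheta)^l}{(1-\eta)^{l+1}}\Big)\chi(k_0+j)+(1-\vartheta)^j1_{V_2}.$$
So $\psi_i\le C\eta\chi_i$ for followers. Averaging with the weights $\nu_i$, we obtain
$$|u(k)-\bar\chi(k)u_0|\le2\iota\,\bar\chi(k)|u_0|,\qquad\bar\chi(k)=\sum_{i\in V_1}\nu_i\chi_i(k)\in(0,1].\tag{21}$$

*The motion of a leader after $k_0$.* The first component of $m$ is always at least $\vartheta/8$. Indeed, this holds for $m(0)$. It holds for every robot at time $1$, by $\mathcal G_n$, Lemma 1(a) and (3), and it is preserved afterwards.

For $s$ on the segment from $m(k_0)$ to $\bar s$, the vector $D\Psi(s)u_0$ is the rotation of $(u_0^1,s^1u_0^2)$ through the angle $s^2$. This angle ranges over an interval of length at most $\pi/2$. Since $s^1\in[\vartheta/8,3]$, the vector $(u_0^1,s^1u_0^2)$ has norm at least $c|u_0|$, and its direction ranges over an interval of length at most $\pi/2-c$. All the vectors $D\Psi(s)u_0$ therefore lie in a sector of opening at most $\pi-c$. Its unit bisector $\mathbf n$ satisfies $\mathbf n\cdot D\Psi(s)u_0\ge c|u_0|$.

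If $\iota$ is small enough, (21) now gives
$$\mathbf n\cdot D\Psi\big(m(k)+tu(k)\big)u(k)\ge c|u(k)|,\qquad0\le t\le1,$$
for the rest of the piece. By (8) and $\lambda_\ell\ge\vartheta$,
$$h|e_\ell(k)|\le C\,\mathbf n\cdot\Delta z_\ell(k)+Ch\big(\zeta(k)+\omega(k)\big).$$
Sum this from the first to the last time $k\ge k_0$ in the piece at which $|z_\ell(k)|\le1$. The first term on the right telescopes to at most $C$. Add (20), and sum over pieces and leaders. By (19),
$$\sum_{k<K}F(k)\le C\gamma\Big(S+h\sum_{k<K}\big(\zeta(k)+\omega(k)\big)\Big)\le C\gamma S.$$
With (18), this proves the theorem. $\square$

**Corollary 1.** *Let $\vartheta\in(0,1)$. There is $c>0$ such that the following holds under Assumption 1. Fix $r$, $v$, $\tau$ and $\bar\theta\in[-\pi,\pi]$ with*
$$r\le c,\qquad v\tau\le c\,r^5/\log(1/r),$$
*and let $1\le\rho\le c\,nv\tau$. Then, almost surely for large $n$, all robots can be made to converge to the speed $v$ and the orientation $\bar\theta$. The least number of pieces of a moderate signal that achieves this is*
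$$\Theta(nv\tau/\rho),$$
*and this order is attained by a deterministic signal.*

**Proof.** The distance from $s_*$ to $(1,\bar\theta)$ lies between $1/2$ and $4$. Take $\varepsilon=1/10$. Theorem 1, with $\Lambda=4$ and a straight profile, gives the upper bound. Under any successful signal, the variation of $m$ exceeds $1/4$ in finite time. Theorem 2, with $\Lambda=1/4$, then gives the lower bound. $\square$

## 4 Concluding Remarks

In the regime (4), the number of leaders needed depends on how the reference signal is used. A moderate signal with a bounded number of switches needs order $nv\tau$ leaders. With order $nv\tau$ switches, one leader is enough, although the signal knows neither where that leader starts nor where any follower is.

The constants come from compactness arguments and are not explicit, so short recalls suitable for experiments remain to be found. The construction uses the known square shape of the group. It also needs $\vartheta<1$, since a leader with $\vartheta=1$ moves in the same way inside and outside the group. That case is not settled here. Neither are radii near the connectivity threshold, larger values of $v\tau$, or profiles of infinite variation. As in the original model, collisions are ignored.

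## Appendix A. Estimates for the initial neighbor graph

Each small square in the definition of $\mathcal G_n$ has expected count at least $\eta^2nr^6/4\gg\log n$. Apply Chernoff's inequality to these counts. When they are as required, all degrees are at least $cnr^2$, and Hoeffding's inequality applies to the local averages, conditionally on the positions. This gives $\mathbb P(\mathcal G_n^c)\le n^{-2}$ for large $n$, and the Borel–Cantelli lemma applies.

On $\mathcal G_n$, with $r\le\eta$, counting small squares gives the following facts about the initial positions of the followers.

- An annulus of radius $r$ and width $O(\eta r^3)$ contains $O(\eta nr^4)$ followers.
- A disc of radius $r+O(\eta r^3)$ contains at most $\pi nr^2(1+C\eta)$ followers. If it lies in $Q$, it contains at least $\pi nr^2(1-C\eta)$.
- We have $d_i^0=\Theta(nr^2)$, $\sum_id_i^0=\pi n^2r^2(1+O(\eta))$ and $\nu_i=\Theta(1/n)$.

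**Lemma 5.** *There is $a=e^{-cr^2}$ such that, for all $t\ge1$ and $i,j\in V_1$,*
$$\big|(P^t)_{ij}/\nu_j-1\big|\le C(tr^2)^{-1}a^{2t}.$$

**Proof.** We use the method of Nash inequalities (Diaconis & Saloff-Coste, 1996). The matrix $P$ is reversible with respect to $\nu$. For $f$ with $\sum_i\nu_if_i=0$, put
$$\mathcal E(f)=\|f\|_2^2-\|Pf\|_2^2=\tfrac12\sum_{i,j}\nu_i(P^2)_{ij}(f_i-f_j)^2.$$

Divide $Q$ into $\lceil3/r\rceil^2$ equal cells. Each contains $\Theta(nr^2)$ followers. Followers in the same cell, or in cells with a common side, are neighbors. Hence $(P^2)_{ij}\ge c/(nr^2)$ for such pairs. Let $\bar f$ consist of the $\nu$-weighted cell averages of $f$. Jensen's inequality gives
$$\|f-\bar f\|_2^2+r^2\sum_{D\sim D'}(\bar f_D-\bar f_{D'})^2\le C\mathcal E(f),$$
where the sum runs over adjacent cells.

On the unit square, the inequality of Nash (1958) takes the form
$$\Big\|G-\int G\Big\|_{L^2}^2\le C\|\nabla G\|_{L^2}\|G\|_{L^1},\qquad G\in H^1.$$
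Apply it to the bilinear interpolation of $\bar f$. Comparing its norms with the discrete ones gives
$$\|f\|_2^2\le C\mathcal E(f)+Cr^{-1}\mathcal E(f)^{1/2}\|f\|_1.\tag{A.1}$$
Since $\|f\|_1\le\|f\|_2$, this implies the spectral gap bound $\|Pf\|_2\le e^{-cr^2}\|f\|_2$.

Now let $f_t^i(j)=(P^t)_{ij}/\nu_j-1$ for $t\ge1$. Then $f^i_{t+1}=Pf^i_t$, $\|f_t^i\|_1\le2$, and $\mathcal E(f_t^i)\le\|f_t^i\|_2^2\le Cr^{-2}$. So (A.1) yields
$$\|f_t^i\|_2^2-\|f_{t+1}^i\|_2^2\ge cr^2\|f_t^i\|_2^4,$$
and hence $\|f_t^i\|_2^2\le C/(tr^2)$. Using the gap on the second half of the time interval improves this to $C(tr^2)^{-1}e^{-cr^2t}$.

Finally, $f^i_{t+t'}(j)=\sum_l\nu_lf_t^i(l)f_{t'}^j(l)$. The Cauchy–Schwarz inequality, with $|t-t'|\le1$, proves the lemma for times at least $2$. The case $t=1$ is immediate. $\square$

Let $\Pi$ be the matrix whose rows all equal $\nu$. For $p=1,\infty$ we have $\|P^t-\Pi\|_{p\to p}\le2$. Combining this with Lemma 5 gives
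$$\|P^t-\Pi\|_{p\to p}\le Ca^{2t}\quad(t\ge0),\qquad\sum_{t\ge1}\|P^t-\Pi\|_{1\to\infty}\le Cr^{-2}\log(1/r).\tag{A.2}$$

## Appendix B. Proof of Lemma 1

It is enough to treat finite $K$, and we use induction on $K$. Thus we may assume that $|z_i(k)-z_i(0)|\le\eta r^3$ for all followers and all $k<K$. Note that $\rho=\gamma nh\le\eta^2nr^5$ by (6).

At any time at which this displacement bound holds, the counts in Appendix A show that each follower has gained or lost at most $C\eta nr^4$ follower neighbors. Hence
$$d_i(k)=d_i^0\big(1+O(\eta r^2)\big),\qquad\frac{\nu_i}{d_i(k)}=\frac{1+O(\eta)}{\pi n^2r^2}.$$
These estimates and the disc counts give (b), as well as $\rho/d_i(k)\le\eta$.

For $i,j\in V_1$, define
$$E_{ij}(k)=\frac{1_{\mathcal N_i(k)}(j)}{d_i(k)}-P_{ij},\qquad f_i(k)=\frac1{d_i(k)}\sum_{\ell\in\mathcal N_i(k)\cap V_2}e_\ell(k).$$
The neighbor relation is symmetric, so both the row sums and the column sums of $|E_{ij}|$ are $O(\eta r^2)$. A leader with a follower neighbor has $|z_\ell|\le1$. Thus, for $p=1,\infty$,
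$$\|E\|_{p\to p}\le C\eta r^2,\qquad\|f\|_1\le2F,\qquad\|f\|_\infty\le Cr^{-2}F,\qquad\nu f=\frac1n\sum_\ell\phi_\ell e_\ell.$$

Equation (2) reads $s(k+1)-m(k)=(P+E(k))y(k)+f(k)$. Consequently $\Delta m=\nu(Ey+f)$, and for $k_0\le k\le K$,
$$y(k)=(P^{k-k_0}-\Pi)y(k_0)+\sum_{j=k_0}^{k-1}(P^{k-1-j}-\Pi)\big(E(j)y(j)+f(j)\big).\tag{B.1}$$

Take $k_0=0$ and sum over $k$. We bound $f(j)$ in $\|\cdot\|_\infty$ when $j=k-1$, and in $\|\cdot\|_1$ otherwise. By (A.2),
$$\sum_{k\le K}\|y(k)\|_\infty\le Cr^{-2}+C\eta\sum_{k<K}\|y(k)\|_\infty+Cr^{-2}\log(1/r)\sum_{k<K}F(k).$$
For small $\eta$, the middle term can be absorbed on the left. Since $|\Delta m|\le C\|y\|_\infty+2F$, condition (6) gives
$$h\sum_{k<K}\omega(k)\le C\eta^2r^3.$$
By (1), a follower has $|\Delta z_i(k)|\le Ch\omega(k)$. Therefore $|z_i(K)-z_i(0)|\le C\eta^2r^3\le\eta r^3$. This closes the induction and proves (a) and (b).

For small $\eta$ we also have $a^2+C\eta r^2\le a$. So (B.1), (A.2) and the discrete Gronwall inequality give, for $p=1,\infty$,
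$$\|y(k)\|_p\le Ca^{k-k_0}\|y(k_0)\|_p+C\sum_{j=k_0}^{k-1}a^{k-1-j}\|f(j)\|_p.\tag{B.2}$$

Define $Y(0)=1$ and $Y(k+1)=aY(k)+F(k)$. With $p=1$ and $k_0=0$, (B.2) gives $\|y(k)\|_1\le CY(k)$. Hence, for some constant $C_1$,
$$|\nu E(k)y(k)|\le C_1\eta(1-a)Y(k)=C_1\eta\big(F(k)-\Delta Y(k)\big).$$
Put $R=C_1\eta Y$. Then $R(0)=C_1\eta$, and by (6),
$$h\sum_{k\le K}R(k)\le C\eta hr^{-2}\Big(1+\sum_{k<K}F(k)\Big)\le\eta.$$
This proves (c).

Finally, $\mathcal G_n$ gives $\|Py(0)\|_\infty\le2\eta$, and so $\|y(1)\|_\infty\le C\eta+Cr^{-2}F(0)$. Inequality (B.2), with $p=\infty$ and $k_0=1$, now gives (d). $\square$
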